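# Disturbance Amplification in Heterogeneous Passive Mass Chains: Uniform Bounds and Sharp Growth Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a chain of $N$ masses, driven at one end by a movable point, in which neither the masses nor the passive connections need be identical. The masses lie in a fixed positive interval. The connections satisfy a uniform version of the stiffness and damping hypothesis under which Yamamoto and Smith bounded the $\mathcal H_\infty$-norm for identical elements. It is shown that, for $1\le p\le\infty$, the $L_p$ gain from the disturbance to each intermass displacement is at most a constant times $\min\{p^*,1+V,1+\ln N\}$. Here $p^*=\max\{p,p/(p-1)\}$, and $V$ is the total variation along the chain of the logarithm of mass times stiffness. In particular, the $\mathcal H_\infty$-norm is bounded independently of the length and arrangement of the chain. The order of the bound is attained using any two elements with different mass–stiffness products. For finite families of connections with positive static stiffness, the hypothesis is also necessary.

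## I. Introduction

This paper is concerned with how ground motion is amplified in a chain of unequal masses joined by unequal passive networks. Such a chain models a multi-storey building, with the intermass displacements representing the inter-storey drifts. The networks may contain springs, dampers and inerters [2]. The same equations describe a vehicle platoon in which neighbours exert equal and opposite control forces.

Yamamoto and Smith [1, Theorem 7] proved a scalability property for identical masses and identical, suitably damped, interconnections. The transfer function from the ground to each intermass displacement has an $\mathcal H_\infty$-norm which is bounded independently of $N$. Their proof iterates a single Möbius transformation, and so requires exact homogeneity. Two questions follow. The first is whether the property survives when the elements differ, since small mismatches can trap waves in a long chain. The second is whether it holds for other measures of the drift, such as its peak value.

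Pates and Yamamoto obtained explicit length-independent bounds for the first intermass displacement [3], and performance limitations for the same transfer function [4]. Both papers treat identical elements. Yamamoto [5] described heterogeneous chains by compositions of different Möbius transformations. In the platoon literature, scalability with heterogeneous vehicles is studied in [6]. It is shown in [7] that the gain to the whole vector of spacing errors is unbounded under symmetric bidirectional control with a double integrator. As in [1], we therefore consider individual displacements.

In the present paper we answer both questions for masses in a fixed interval and interconnections from an *admissible* family (Section III-C). Every finite family whose members satisfy the hypothesis used in [1] at the lightest mass is admissible. We show that the $L_p$ gain is at most
$$C\min\{p^*,\,1+V,\,1+\ln N\},$$
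where $V$ measures the variation of mass times stiffness along the chain. The result of [1] is the case of identical elements and $p=2$. We prove that the order is sharp whenever two different mass–stiffness products are available. We also show that, for an interconnection with positive static stiffness, failure of the hypothesis forces the $\mathcal H_\infty$-norm to grow at least linearly in $N$.

The proofs replace iterative maps by an energy balance, and draw on several known ideas. The total variation of the logarithm of a coefficient is a familiar quantity for one-dimensional waves; see for example [8]. The lower bound adapts the idea of embedding many eigenvalues in a continuous spectrum, which goes back to von Neumann and Wigner, Naboko, and Simon [9]. The dependence on $p$ uses the dyadic square function inequality [10], [11] and a standard Carleson measure argument [12].

Section II collects background facts and Section III sets up the model. Section IV establishes stability and the $\mathcal H_\infty$ bound. Section V contains the main result, Theorem 2, followed by its converses and an example with explicit constants. Section VI concludes, and the longer proofs are in the appendices.

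## II. Preliminaries

### A. Passive Mechanical Networks

A passive one-port network has a positive-real admittance $Y(s)$ and impedance $Z=Y^{-1}$. All admittances of interconnections here are real-rational and not identically zero, so $\operatorname{Re}Z(s)>0$ for $\operatorname{Re}s>0$ [13]. A rational positive-real function $W$ satisfies
$$W(\sigma)\ge\frac2\pi\int_0^\infty\frac{\sigma\operatorname{Re}W(j\omega)}{\sigma^2+\omega^2}\,d\omega,\qquad\sigma>0.\tag{1}$$
To see this, remove the poles on the imaginary axis and at infinity, whose contribution to $W(\sigma)$ is non-negative. Then apply Poisson's formula to the remainder.

### B. Induced Gains

Let $\Phi(\omega)$ be a constant $d$ plus the Fourier transform of an integrable function $f$. We write $\gamma_p(\Phi)$ for the norm of $x\mapsto dx+f*x$ on $L_p(\mathbb R)$. Put $p^*=\max\{p,p/(p-1)\}$, with $1^*=\infty^*=\infty$. By duality and Riesz–Thorin interpolation, $\gamma_p=\gamma_{p^*}$ is non-decreasing in $p^*$, and
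$$\sup_\omega|\Phi|=\gamma_2(\Phi)\le\gamma_p(\Phi)\le\gamma_\infty(\Phi)=|d|+\|f\|_{L_1}.$$
For a stable transfer function $F$ we take $\Phi(\omega)=F(j\omega)$. Then $\gamma_2(F)=\|F\|_\infty$ is the $\mathcal H_\infty$-norm and $\gamma_\infty(F)$ is the peak-to-peak gain. An unstable $F$ is assigned infinite gain.

We use the Carlson–Beurling inequality: if $\Phi$ and $\partial_\omega\Phi$ are in $L_2$, then
$$\gamma_\infty(\Phi)^2\le\|\Phi\|_{L_2}\|\partial_\omega\Phi\|_{L_2}.\tag{2}$$
It follows from $\|f\|_{L_1}^2\le(\pi/\tau)\int(\tau^2+t^2)|f|^2dt$ by optimising $\tau$ and applying Plancherel's theorem.

## III. Problem Formulation

### A. General notation

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The standard basis vectors are $e_l$, and a hat denotes the Laplace transform. The letter $C$ denotes a positive constant which may change from line to line. In upper bounds for admissible chains it depends only on the constants $a,\omega_0,\beta$ introduced below.

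### B. Chain model

The $n$th *cell* of the chain consists of a mass $m_n$ and an admittance $Y_n$ joining it to the preceding mass. For $n=1$ the admittance is attached to the movable point $x_0$. We assume
$$m\le m_n\le\beta m$$
for fixed $m>0$ and $\beta\ge1$. With $\delta_n=x_n-x_{n-1}$ and zero initial conditions,
$$m_ns^2\hat x_n=-sY_n\hat\delta_n+sY_{n+1}\hat\delta_{n+1},\qquad n=1,\dots,N,$$
where the last term is absent for $n=N$. Define
$$\mu_n=m_n/m,\qquad h_n(s)=msZ_n(s),\qquad u_n=-\hat\delta_n/h_n,\qquad u_{N+1}=0.$$
The equations become
$$\mu_n\hat x_n=u_n-u_{n+1},\qquad\hat x_n-\hat x_{n-1}=-h_nu_n.\tag{3}$$

Let $D$ be the $N\times N$ matrix with $(Du)_n=u_n-u_{n+1}$, and set
$$H=\operatorname{diag}(h_n),\qquad L=D^{\mathrm T}\operatorname{diag}(\mu_n^{-1})D,\qquad R=(H+L)^{-1}.$$
Then (3) gives $(H+L)u=e_1\hat x_0$. The transfer function from $x_0$ to $-\delta_i$ is therefore
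$$F_N^{(i)}=h_iR_{i1}.\tag{4}$$
Note that $R=R^{\mathrm T}$ and
$$\beta^{-1}\|Du\|^2\le u^*Lu\le4\|u\|^2.$$

### C. Admissible interconnections

We consider positive-real admittances of the form
$$Y(s)=k/s+\tilde Y(s),\qquad k>0,\quad\tilde Y\text{ analytic at }0.\tag{5}$$
The number $k$ is the static stiffness. Write $h=ms/Y$, $g=1/h$ and $\nu=m/k$. The hypothesis used in the proof of [1, Theorem 7] is
$$\tilde Y(0)>0\qquad\text{and}\qquad h(j\omega)\notin[-4,0]\ \text{ for all }\omega>0.\tag{6}$$

A set $\mathcal Y$ of admittances (5) is called *admissible* if there are $a\ge1$ and $\omega_0>0$ such that every $Y\in\mathcal Y$ has $1/a\le\nu\le a$ and satisfies:

- **(A1)** $|\partial_\omega h(j\omega)+2\nu\omega|\le a\omega^2$ and $\operatorname{Im}h(j\omega)\ge\omega^3/a$, for $0\le\omega\le\omega_0$.
- **(A2)** $\operatorname{dist}(h(j\omega),[-4,0])\ge1/a$ and $|\partial_\omega g(j\omega)|\le a/\omega^2$, for $\omega\ge\omega_0$.

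Poles of $h$ are allowed in (A2). An *admissible chain* has masses in $[m,\beta m]$ and admittances in $\mathcal Y$, in any order.

*Every finite set of admittances satisfying (6) is admissible.* Indeed
$$h(s)=\nu s^2-\eta s^3+O(s^4),\qquad\eta=m\tilde Y(0)/k^2,\tag{7}$$
which gives (A1) for small $\omega_0$. The function $g=Y/(ms)$ is proper, has $g(\infty)\ge0$, and by (6) has no pole at $j\omega$ for $\omega>0$. Compactness of $[\omega_0,\infty]$ then gives (A2).

The family $Y=bs+c+k/s$ is also admissible when $b\ge0$ is bounded and $c,k$ range over compact subsets of $(0,\infty)$. In this case (7) holds uniformly. For $\omega_0\le\omega\le\infty$, the values $g(j\omega)=(b-k/\omega^2-jc/\omega)/m$ lie in a compact set disjoint from $(-\infty,-1/4]$.

For a given chain, put $\nu_n=m/k_n$ and
$$\rho_n=\frac{\mu_n}{\nu_n}=\frac{m_nk_n}{m^2},\qquad V=\sum_{n=1}^{N-1}\left|\ln\frac{\rho_{n+1}}{\rho_n}\right|.$$
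Changing the unit of time affects neither $V$ nor the gains, so in proofs we take $\omega_0=1$. Then (A1) gives
$$|h_n+\nu_n\omega^2|\le C\omega^3,\qquad|h_n|\le C\omega^2,\qquad|\partial_\omega h_n|\le C\omega\qquad(s=j\omega,\ 0\le\omega\le1).\tag{8}$$

## IV. Stability of Heterogeneous Interconnection

For $\operatorname{Re}s>0$ and $u\ne0$,
$$\operatorname{Re}\big(\bar s\,u^*(H+L)u\big)=m|s|^2\sum_n\operatorname{Re}(Z_n)|u_n|^2+\operatorname{Re}(s)\,u^*Lu>0.$$
Hence $R$ is analytic in $\operatorname{Re}s>0$. Its column $u=Re_l$ satisfies the energy balance
$$\sum_nh_n|u_n|^2+u^*Lu=\bar u_l,\tag{9}$$
so $sR_{ll}(s)$ is positive real. Since $u_{N+1}=0$, telescoping and the Cauchy–Schwarz inequality give the discrete Agmon inequality
$$\max_n|u_n|^2\le\sum_n|u_n-u_{n+1}|\big(|u_n|+|u_{n+1}|\big)\le2\|u\|\,\|Du\|.\tag{10}$$

The following two lemmas deal with low and high frequencies respectively.

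**Lemma 1.** *Suppose that, at some $s$, we have $|h_n|\le A$ and $\operatorname{Im}h_n\ge B>0$ for all $n$. Then $H+L$ is invertible, and $u=Re_l$ satisfies*
$$B\|u\|^2\le-\operatorname{Im}u_l,\qquad\|Du\|^2\le\beta\big(|u_l|+A\|u\|^2\big),\qquad\max_n|u_n|\le\frac{2\sqrt{\beta(A+B)}}B.$$

*Proof.* Invertibility follows from $\operatorname{Im}v^*(H+L)v\ge B\|v\|^2$. The first two inequalities come from the imaginary and real parts of (9). Substituting them in (10) gives $\max_n|u_n|^2\le2|u_l|\sqrt{\beta(A+B)}/B$, which implies the third. ∎

**Lemma 2.** *Suppose that, at some $s$, every $h_n$ is finite, with $\operatorname{Im}h_n\ge0$ and $\operatorname{dist}(h_n,[-4,0])\ge d>0$. Then $\|R\|\le2/d+4/d^3$.*

*Proof.* Let $z=-2-2j/d$ and $r^2=4+4/d^2$. As $L$ is real symmetric with spectrum in $[0,4]$, we have $\|L+zI\|\le r$.

We claim that $|h_n-z|^2\ge r^2+d^2$. If $|\operatorname{Re}h_n+2|\le2$, then $\operatorname{Im}h_n\ge d$, so $|h_n-z|^2\ge(d+2/d)^2=r^2+d^2$. If $|\operatorname{Re}h_n+2|=2+t$ with $t>0$, then $|h_n-z|^2\ge r^2+t^2+(\operatorname{Im}h_n)^2\ge r^2+d^2$.

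Writing $H+L=(H-zI)+(L+zI)$, we obtain
$$\|R\|\le\big(\sqrt{r^2+d^2}-r\big)^{-1}\le2(d+2/d)/d^2.\qquad∎$$

**Theorem 1.** *For every admissible chain and $1\le i\le N$, the transfer function $F_N^{(i)}$ is stable and $\|F_N^{(i)}\|_\infty\le C$.*

*Proof.* For $0<\omega\le1$, Lemma 1 with $A=C\omega^2$ and $B=\omega^3/a$ gives
$$\omega^2|R_{nl}(j\omega)|\le C\qquad\text{for all }n,l.\tag{11}$$
Hence $|F_N^{(i)}(j\omega)|\le C$ by (4) and (8).

For $\omega\ge1$, passivity gives $\operatorname{Im}h_n=m\omega\operatorname{Re}Z_n\ge0$. Away from the finitely many poles of $H$, Lemma 2 gives
$$\|HR\|=\|I-LR\|\le C.\tag{12}$$
Thus the rational function $F_N^{(i)}$ has no pole on the imaginary axis or at infinity. It is analytic in $\operatorname{Re}s>0$, so the bound extends there by the maximum modulus principle. ∎

## V. Intermass Displacements

### A. Bounds on Induced Gains

The main result extends Theorem 1 to every $L_p$ norm.

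**Theorem 2.** *There is a constant $C=C(a,\omega_0,\beta)$ such that every admissible chain satisfies*
$$\gamma_p\big(F_N^{(i)}\big)\le C\min\{p^*,\ 1+V,\ 1+\ln N\}$$
*for all $1\le i\le N$ and $1\le p\le\infty$.*

*Proof.* See Appendix A. ∎

For each $1<p<\infty$, the gain is therefore bounded regardless of the length and arrangement of the chain.

If $m_nk_n$ is monotone in $n$, as in a tapered building, then $V\le\ln(\beta a^2)$. For such admissible chains,
$$\max_i\sup_t|\delta_i(t)|\le C\sup_t|x_0(t)|$$
independently of $N$, however the dampers and inerters are distributed. This strengthens the conclusion of [1] even for identical cells.

### B. Sharpness and Necessity

None of the three terms in Theorem 2 can be reduced in order.

**Theorem 3.** *Let $(m_-,Y_-)$ and $(m_+,Y_+)$ be two cells with masses in $[m,\beta m]$, admittances in an admissible set, and $m_-k_-\ne m_+k_+$. There is a constant $C$, depending on these cells, with the following property. For all $N\ge1$, $V_0\ge0$ and $1\le p\le\infty$, some chain of $N$ cells of these two types has $V\le V_0$ and*
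$$\gamma_p\big(F_N^{(1)}\big)\ge C^{-1}\min\{p^*,\ 1+V_0,\ 1+\ln N\}.$$

*Proof.* See Appendix B. ∎

Thus an arbitrarily small tolerance on the masses makes the worst-case peak gain unbounded, although each gain with $1<p<\infty$ remains bounded. We next show that (6) cannot be weakened.

**Theorem 4.** *Let $Y$ be of the form (5), and suppose that (6) fails. Then there is $C>0$ such that the chain of $N$ identical cells $(m,Y)$ has $\|F_N^{(1)}\|_\infty\ge N/C$ for all sufficiently large $N$.*

*Proof.* See Appendix C. ∎

Theorems 2 and 4 show that, for a finite set $\mathcal Y$ of admittances (5) and any $\beta\ge1$, the following are equivalent:

1. Every $Y\in\mathcal Y$ satisfies (6).
2. For every $Y\in\mathcal Y$, chains of identical cells $(m,Y)$ have $\sup_N\|F_N^{(1)}\|_\infty<\infty$.
3. For every $1<p<\infty$, the gain $\gamma_p(F_N^{(i)})$ is bounded over all $N$, all $i$ and all chains with masses in $[m,\beta m]$ and admittances in $\mathcal Y$.

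*Remark.* The statement of [1, Theorem 7] uses the interval $[-4,0)$, whereas its proof uses $h(j\omega)\notin[-4,0]$ for $\omega>0$. The endpoint matters. The admittance with $\tilde Y=1+s/(s^2+1)$ avoids $[-4,0)$ but has $h(j)=0$, so its gains are unbounded by Theorem 4.

### C. Examples

For a spring–damper interconnection, the energy balance gives small explicit constants and needs no lower bound on the masses.

**Theorem 5.** *Let every interconnection be $Y=c+k/s$ with $c,k>0$. Let $0<m_n\le\bar m$, and put $Q=\sqrt{\bar mk}/c$. Then*
$$\|F_N^{(i)}\|_\infty\le\max\{\sqrt2,\,2Q\}\qquad\text{for all }1\le i\le N.$$
*If all masses equal $\bar m$, then $\sup_N\|F_N^{(1)}\|_\infty\ge\max\{1,4Q/\pi\}$. The upper bound is therefore within a factor $\pi/2$ of the best possible.*

*Proof.* See Appendix D. ∎

Device 2 of [1] has $k=1.7\times10^5$ kN/m and $c=6\times10^3$ kNs/m. For $\bar m=10^5$ kg we find $2Q<1.38$. This device thus guarantees $\|F_N^{(i)}\|_\infty\le\sqrt2$ at every storey, for any number of storeys and any floor masses up to $10^5$ kg.

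## VI. Conclusions

The scalability property of Yamamoto and Smith does not depend on homogeneity. It holds for arbitrary arrangements of masses from a fixed positive interval and interconnections from an admissible family, and in every $L_p$ norm with $1<p<\infty$. For finite families with positive static stiffness, it can be decided by testing each interconnection separately at the lightest mass. When two mass–stiffness products are available, the worst-case gain has exact order $\min\{p^*,1+V,1+\ln N\}$. The constants in this law have not been optimised.

## Appendix A: Proof of Theorem 2

Fix an admissible chain and write $F=F_N^{(i)}$. Let $\chi$ be a smooth even function, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. For integers $r\ge0$ define
$$I_r=\{2^{-r-2}\le|\omega|\le2^{-r}\},\qquad\varepsilon_r=\sup_{\omega\in I_r}\omega^2|R_{11}(j\omega)|,$$
$$\Phi_r(\omega)=\big(\chi(2^r\omega)-\chi(2^{r+1}\omega)\big)F(j\omega).$$
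Then $\Phi_r$ is supported in $I_r$, and $\varepsilon_r\le C$ by (11). By conjugate symmetry, estimates need only be checked for $\omega>0$.

We need three lemmas. The first controls each frequency band, the second brings in $V$, and the third gives the dependence on $p$.

**Lemma 3.** $\|\Phi_r\|_{L_2}^2\le C4^{-r}$ *and* $\|\partial_\omega\Phi_r\|_{L_2}^2\le C(1+4^r\varepsilon_r)$.

*Proof.* For $0<\omega\le1$ put $P_l(\omega)=\operatorname{Re}\big(j\omega R_{ll}(j\omega)\big)$. Lemma 1 gives
$$\|Re_l\|^2\le aP_l/\omega^4.\tag{13}$$

We first bound $P_l$ on average. Let $0<\sigma\le1$. Applying (1) to $Z_n$ and using (A1),
$$h_n(\sigma)\ge\frac{2\sigma}\pi\int_0^1\frac{\sigma\omega^2/a}{\sigma^2+\omega^2}\,d\omega\ge\frac{\sigma^2}{3\pi a}.$$
For the real vector $u=R(\sigma)e_l$, equations (9) and (10) now give
$$u_l\ge\frac{\sigma^2\|u\|^2}{3\pi a}+\frac{\|Du\|^2}\beta\ge C^{-1}\sigma u_l^2.$$
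Hence $\sigma R_{ll}(\sigma)\le C$. Applying (1) to $sR_{ll}$ gives
$$\int_0^\sigma P_l\,d\omega\le\pi\sigma^2R_{ll}(\sigma)\le C\sigma.\tag{14}$$

Next let $u=R(j\omega)e_1$ and $U=\omega^2\max_n|u_n|$. By (10), Lemma 1 and (13),
$$U^2\le\omega^5\|u\|^2+\omega^3\|Du\|^2\le C\omega P_1+\beta\omega U.$$
Thus $U^2\le C(\omega P_1+\omega^2)$, and (14) gives $\int_{I_r}U^2\le C4^{-r}$.

Differentiating (4),
$$\partial_\omega F=(\partial_\omega h_i)R_{i1}-h_i(Re_i)^{\mathrm T}(\partial_\omega H)Re_1.\tag{15}$$
It follows from (8) and (13) that
$$|F|\le CU,\qquad|\partial_\omega F|\le C\big(U+\sqrt{P_1P_i}\big)/\omega.\tag{16}$$
The first assertion follows. On $I_r$ we have $P_1\le2^{r+2}\varepsilon_r$, so $\int_{I_r}P_1P_i\le C\varepsilon_r$ by (14). Therefore
$$\|\partial_\omega\Phi_r\|_{L_2}^2\le C4^r\int_{I_r}(U^2+P_1P_i)\le C(1+4^r\varepsilon_r).\qquad∎$$

For $2^r\le N$, put $V_r=\sum_{1\le n<2^r}|\ln(\rho_{n+1}/\rho_n)|$.

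**Lemma 4.** *If $r\le q\le2r$, $2^q\le N$ and $V_q-V_r\le1$, then $\varepsilon_r\le C2^{r-q}$.*

*Proof.* Take a positive $\omega\in I_r$ and set $\hat x_0=1$, so that $u=Re_1$. Let $w_n=-\hat x_n/\omega$ and $\xi_n=(u_{n+1},w_n)^{\mathrm T}$. Then (3) reads
$$w_n=w_{n-1}+h_nu_n/\omega,\qquad u_{n+1}=u_n+\mu_n\omega w_n.\tag{17}$$
Solving backwards and using (8),
$$\xi_{n-1}=(I-\omega J_n+E_n)\xi_n,\qquad J_n=\begin{bmatrix}0&\mu_n\\-\nu_n&0\end{bmatrix},\qquad\|E_n\|\le C\omega^2.$$
In particular $\|\xi_{n-1}\|\le(1+C\omega)\|\xi_n\|$, so $\|\xi_0\|\le C\|\xi_n\|$ for $n\le2^r$.

For larger $n$ we use the norms $|(u,w)|_n^2=|u|^2+\rho_n|w|^2$, which are uniformly equivalent to the Euclidean norm. The matrix $J_n$ is skew-adjoint for $|\cdot|_n$. Hence
$$|\xi_{n-1}|_{n-1}^2\le e^{|\ln(\rho_n/\rho_{n-1})|}(1+C\omega^2)|\xi_n|_n^2.$$
The product of these factors over $2^r<n\le2^q$ is bounded, because $V_q-V_r\le1$ and $2^q\omega^2\le1$.

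Thus $|u_1|\le C\|\xi_n\|$ for $1\le n\le2^q$. Summing the squares and applying Lemma 1,
$$2^q|u_1|^2\le C\big(\|u\|^2+\omega^{-2}\|Du\|^2\big)\le C\omega^{-3}|u_1|.$$
Therefore $\omega^2|u_1|\le C2^{-q}/\omega\le C2^{r-q}$. ∎

The last lemma uses two published inequalities. Let $\mathbb E_n$ denote averaging over dyadic intervals of length $2^n$, and put
$$\Delta_n=\mathbb E_{n-1}-\mathbb E_n,\qquad\mathcal Sy=\Big(\sum_{n\in\mathbb Z}|\Delta_ny|^2\Big)^{1/2}.$$
For $2\le p<\infty$ and $y\in L_p(\mathbb R)$,
$$\|y\|_{L_p}\le C\sqrt p\,\|\mathcal Sy\|_{L_p}\tag{18}$$
with an absolute constant [10], [11]. Also, the Hardy–Littlewood maximal operator $\mathcal M$ has norm at most $Cv/(v-1)$ on $L_v(\mathbb R)$ for $v>1$ [12].

**Lemma 5.** *For $4\le p<\infty$, any finite sum of distinct $\Phi_r$ satisfies $\gamma_p(\sum_r\Phi_r)\le Cp$.*

*Proof.* Let $\Pi_\tau(t)=\tau/(\pi(\tau^2+t^2))$ be the Poisson kernel. It satisfies
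$$\Pi_\tau(t+t')\le2\big(1+(t'/\tau)^2\big)\Pi_\tau(t),\qquad\Pi_\tau\le\lambda\Pi_{\lambda\tau}\quad(\lambda\ge1).\tag{19}$$
Let $f_r$ be the inverse Fourier transform of $\Phi_r$. Lemma 3 and Plancherel's theorem give $\int|f_r|^2/\Pi_{4^r}\le C$.

Choose a Schwartz function $\varphi$ whose Fourier transform equals $1$ on $I_0$ and is supported in $\frac18\le|\omega|\le2$. Put $\varphi_r(t)=2^{-r}\varphi(2^{-r}t)$. For a Schwartz input $x$, define
$$z_r=\varphi_r*x,\qquad y_r=f_r*x=f_r*z_r,\qquad y=\sum_ry_r.$$

*Step 1: a pointwise bound on $\mathcal Sy$.* By the Cauchy–Schwarz inequality, $|y_r|\le C\alpha_r$, where $\alpha_r^2=\Pi_{4^r}*|z_r|^2$. We have $y_r=\varphi_r*y_r$, and $\varphi$ has a Schwartz primitive. So (19) shows that $|y_r'|\le C2^{-r}\alpha_r$, and that $y_r$ has a primitive bounded pointwise by $C2^r\alpha_r$.

Using the derivative for $q\le0$ and the primitive for $q>0$, we get
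$$|\Delta_{r+q}y_r(t)|\le C2^{-|q|}\sup_{|t'-t|\le2^{r+q}}\alpha_r(t').$$
Put $\tau(r,q)=4^r\max\{1,2^q\}$. By (19),
$$|\Delta_{r+q}y_r|^2\le C2^{-|q|}\,\Pi_{\tau(r,q)}*|z_r|^2.$$
Minkowski's inequality now gives
$$\mathcal Sy\le C\sum_{q\in\mathbb Z}2^{-|q|/2}G_q^{1/2},\qquad G_q=\sum_r\Pi_{\tau(r,q)}*|z_r|^2.\tag{20}$$

*Step 2: a bound on $G_q$.* For every bounded interval $J$,
$$\sum_{2^r\le|J|}\int_J|z_r|^2\le C\int_J\mathcal M(|x|^2).\tag{21}$$
To prove this, split $x$ into its part on the concentric interval $3J$ and the rest. By Plancherel's theorem the first part contributes at most $C\int_{3J}|x|^2$, which is bounded by the right side. Since $|\varphi_r(t)|\le C2^rt^{-2}$, the second part contributes at most $C(2^r/|J|)\mathcal M(|x|^2)$ to $|z_r|^2$ on $J$. Summing over $r$ proves (21).

Let $\psi\ge0$ have norm one in $L_{p/(p-2)}$, and put $b_r=\Pi_{\tau(r,q)}*\psi$. By (19),
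$$b_r(t)\le4b_r(t')\le4\mathcal M\psi(t')\qquad\text{whenever }|t-t'|\le2^r.$$
So if $b_r(t)>\lambda>0$, then $t$ lies in a component $J$ of the open set $\{4\mathcal M\psi>\lambda\}$ with $|J|\ge2^r$. This set has finite measure. Applying (21) to each component and integrating over $\lambda$,
$$\int\psi G_q=\int_0^\infty\sum_r\int_{\{b_r>\lambda\}}|z_r|^2\,dt\,d\lambda\le C\int\mathcal M\psi\;\mathcal M(|x|^2)\le Cp\|x\|_{L_p}^2.$$
The last step uses Hölder's inequality and the bounds for $\mathcal M$ on $L_{p/(p-2)}$ and $L_{p/2}$.

By duality, $\|G_q^{1/2}\|_{L_p}\le C\sqrt p\,\|x\|_{L_p}$. Together with (18) and (20), this gives $\|y\|_{L_p}\le Cp\|x\|_{L_p}$. ∎

*Proof of Theorem 2.* Let $\bar r=\lfloor\log_2N\rfloor$ and $r_1=\bar r+r_0$, where $r_0\ge1$ is a constant integer chosen below. Decompose
$$F(j\omega)=(1-\chi(\omega))F(j\omega)+\sum_{r=0}^{r_1-1}\Phi_r(\omega)+\chi(2^{r_1}\omega)F(j\omega).\tag{22}$$

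*The first term.* The matrix $S=HR=(I+L\operatorname{diag}(g_n))^{-1}$ satisfies
$$\partial_\omega S=-SL\operatorname{diag}(\partial_\omega g_n)S.$$
By (12) and (A2), $|\partial_\omega F|\le C/\omega^2$ for $\omega\ge1$, and hence $|F(j\omega)-F(\infty)|\le C/\omega$ there. By (11) and (16), $|\partial_\omega F|\le C$ on $[\frac12,1]$. Applying (2) to $(1-\chi)F-F(\infty)$ shows that the first term has $\gamma_\infty\le C$.

*The last term.* The entries of $D^{-1}$ are zeros and ones, so $\|L^{-1}\|\le\beta N^2$. By (8) we can fix $r_0$, independently of $N$, so that $\|H\|\,\|L^{-1}\|\le\frac12$ for $|\omega|\le2^{-r_1}$. On this interval $\|R\|\le2\beta N^2$, and (15) gives $|\partial_\omega F|\le CN$. The last term and its derivative therefore have $L_2$ norms at most $CN^{-1/2}$ and $CN^{1/2}$. By (2), it too has $\gamma_\infty\le C$.

*The sum.* Lemma 5 now gives $\gamma_p(F)\le Cp$ for $4\le p<\infty$. Duality and monotonicity give $\gamma_p(F)\le Cp^*$ for all $p$.

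By (2) and Lemma 3, $\gamma_\infty(\Phi_r)\le C(4^{-r}+\varepsilon_r)^{1/4}$. Hence
$$\gamma_p(F)\le\gamma_\infty(F)\le C+C\sum_{r=0}^{\bar r}\varepsilon_r^{1/4}.\tag{23}$$
Since $\varepsilon_r\le C$, this is at most $C(1+\ln N)$.

Finally, group the indices $0,\dots,\bar r$ by the value of $\lfloor V_r\rfloor$. There are at most $1+V$ groups, each consisting of consecutive integers. If $r$ lies in a group with largest element $r'$, then Lemma 4 with $q=\min\{r',2r\}$ gives
$$\varepsilon_r\le C\big(2^{r-r'}+2^{-r}\big).$$
Each group thus contributes at most $C$ to (23), and $\gamma_p(F)\le C(1+V)$. ∎

## Appendix B: Proof of Theorem 3

By duality we may assume $p=p^*\ge2$. Label the cells so that $\rho_-<\rho_+$. Constants may now depend on the two cells. We construct a chain which traps waves at $K$ separated frequencies using only $O(K)$ changes of cell type, and then excite these frequencies together.

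*Step 1: runs of identical cells.* Replace $h_n$ by $-\nu_n\omega^2$ in (17). The resulting lossless recursion is $\xi_n=T\xi_{n-1}$, where, for a cell with parameters $\mu,\nu$,
$$T=\begin{bmatrix}1-\mu\nu\omega^2&\mu\omega\\-\nu\omega&1\end{bmatrix},\qquad\det T=1.$$
For small $\omega$, define $\phi=\sqrt{\mu\nu}\,\omega+O(\omega^3)$ by $2\cos\phi=2-\mu\nu\omega^2$. The Cayley–Hamilton theorem gives
$$T^n=\cos(n\phi)I+\sin(n\phi)\frac{T-\cos(\phi)I}{\sin\phi}=\begin{bmatrix}\cos n\phi&\rho^{1/2}\sin n\phi\\-\rho^{-1/2}\sin n\phi&\cos n\phi\end{bmatrix}+O(\omega),\tag{24}$$
uniformly in $n$. Up to $O(\omega)$, a run of $n$ identical cells thus rotates $(u,\sqrt\rho\,w)$ through the angle $n\phi$.

Let $\omega_l=\Lambda^{-l}$ for $l\ge1$, where $\Lambda$ is large. For a given cell type, let $\phi_l$ be the corresponding angles. We claim that, for any target angles $\vartheta_1,\dots,\vartheta_r$, there is an integer $1\le n\le C\Lambda^r$ with
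$$\operatorname{dist}(n\phi_l-\vartheta_l,\,2\pi\mathbb Z)\le C/\Lambda,\qquad l=1,\dots,r,\tag{25}$$
where $C$ is independent of $\Lambda$ and $r$.

Set $t_{r+1}=1$. For $l=r,\dots,1$ choose $t_l\in[t_{l+1},t_{l+1}+2\pi/\phi_l)$ with $t_l\phi_l\equiv\vartheta_l\pmod{2\pi}$. Then $n=\lceil t_1\rceil\le C\Lambda^r$, and
$$0\le(n-t_l)\phi_l\le\phi_l\Big(1+\sum_{l'<l}2\pi/\phi_{l'}\Big)\le C/\Lambda.$$
This proves the claim.

*Step 2: construction of the chain.* At each frequency $\omega_l$, start the lossless recursion from $\xi_0=(1,0)^{\mathrm T}$. All the states are real.

Suppose that part of the chain has been built. By (24) and (25), we can append a run of type $-$ which brings the states at $\omega_1,\dots,\omega_r$ to the $u$-axis, with relative error $O(1/\Lambda)$. We can then append a run of type $+$ which brings them to the $w$-axis, with the same order of error. This pair of runs multiplies each norm $(u^2+\rho_-w^2)^{1/2}$ by at most $\sqrt{\rho_-/\rho_+}+C/\Lambda$.

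Fix $\Lambda$ so that this factor is some $\kappa<1$, and fix an integer $q$ with $\kappa^q\le1/\Lambda$. For $r=1,2,\dots$, let *stage* $r$ consist of $q$ such pairs, each tuned to $\omega_1,\dots,\omega_r$. The first $r$ stages contain $2qr$ runs and at most $C_1\Lambda^r$ cells, for a constant $C_1$.

Consider the frequency $\omega_l$. Before stage $l$ we have $\|\xi_n\|\le(1+C\omega_l)^{C_1\Lambda^l}\le C$. From then on each stage contracts by $1/\Lambda$, and partial runs have bounded norm by (24). Hence
$$\|\xi_n\|\le C\Lambda^{l-r}\qquad\text{throughout stage }r\ge l.\tag{26}$$

Let $K$ be the largest positive integer satisfying
$$K\le p,\qquad8qK\ln(\rho_+/\rho_-)\le V_0,\qquad C_1\Lambda^{4K}\le N.$$
Take the first $4K$ stages and repeat the last cell until the length is $N$. If there is no such integer, put $K=0$ and take identical cells. In both cases $V\le V_0$ and
$$K+1\ge C^{-1}\min\{p,\,1+V_0,\,1+\ln N\}.\tag{27}$$

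For $1\le l\le K$, let $v\in\mathbb R^N$ consist of the lossless values $u_n$ at frequency $\omega_l$ on the first $4K$ stages, followed by zeros. It satisfies $(Lv)_n=\nu_n\omega_l^2v_n$, except in at most two rows at the truncation. By (26), the errors in these rows are at most $C\Lambda^{l-4K}\le C\omega_l^3$. Summing the squares in (26) as well, we obtain
$$v_1=1,\qquad\|v\|^2\le C/\omega_l,\qquad\big\|(L-\omega_l^2\operatorname{diag}(\nu_n))v\big\|\le C\omega_l^3.\tag{28}$$

*Step 3: resonances of the damped chain.* Write $F=F_N^{(1)}$. For fixed $\theta\ge1$, the expansion (7) gives
$$h_n(\theta\omega^2+j\omega)=-\nu_n\omega^2+j(2\theta\nu_n+\eta_n)\omega^3+O(\omega^4),\qquad\eta_n>0.$$
At $s_l=\omega_l^2+j\omega_l$, with $l$ sufficiently large, (28) therefore gives $\|(H+L)v\|\le C\omega_l^{5/2}$. Since $1=v_1=(Re_1)^{\mathrm T}(H+L)v$, we have $\|Re_1\|^2\ge C^{-1}\omega_l^{-5}$. The first inequality of Lemma 1 then yields
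$$|F(s_l)|\ge|h_1|\,\big(\min_n\operatorname{Im}h_n\big)\,\|Re_1\|^2\ge2c_0$$
for a constant $c_0>0$.

At $s_l'=\theta\omega_l^2+j\omega_l$, with $l$ large depending on $\theta$, Lemma 1 applies with $A=2a\omega_l^2$ and $B=2\theta\omega_l^3/a\le A$. It gives $|F(s_l')|\le C/\theta$, with $C$ independent of $\theta$. We can thus fix $\theta>1$ and then $l_0$, both independent of $K$ and $N$, so that
$$|F(s_l)-F(s_l')|\ge c_0,\qquad l_0\le l\le K.\tag{29}$$

*Step 4: the disturbance.* Suppose $K\ge l_0$. Choose numbers $\zeta_l$ of modulus one with $\zeta_l(F(s_l)-F(s_l'))>0$. Put
$$\psi(t)=\sum_{l=l_0}^K\zeta_l\big(e^{-s_lt}-e^{-s_l't}\big)\quad(t\ge0),\qquad\psi(t)=0\quad(t<0).$$
The intervals $[\omega_l^2,\theta\omega_l^2]$ have bounded overlap, so
$$|\psi(t)|\le\sum_l\int_{\omega_l^2}^{\theta\omega_l^2}te^{-\sigma t}\,d\sigma\le C\qquad(t\ge0).$$
Also $\psi$ is continuous, $|\psi'|\le C\sum_l\omega_l\le C$, and $\|\psi\|_{L_1}+\|\psi'\|_{L_1}\le C\Lambda^{2K}$. As $K\le p$,
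$$\|\psi\|_{L_p}+\|\psi'\|_{L_p}\le C\Lambda^{2K/p}\le C.$$

Let $y$ be the response of $F$ to the input $\psi(-t)$. Then $y(0)=\sum_l\zeta_l(F(s_l)-F(s_l'))$, and $y'$ is the response to the derivative of the input. By (29),
$$c_0(K-l_0+1)\le|y(0)|\le\int_0^1\big(|y|+|y'|\big)\,dt\le\|y\|_{L_p}+\|y'\|_{L_p}\le C\gamma_p(F).$$

Finally, for every $K$, the matrix $H(1)+L$ is positive definite. So $R_{11}(1)\ge1/(H(1)+L)_{11}$, and
$$\gamma_p(F)\ge\|F\|_\infty\ge F(1)\ge\frac{h_1(1)}{h_1(1)+1}\ge C^{-1}.$$
These two estimates give $\gamma_p(F)\ge C^{-1}(K+1)$, and (27) completes the proof. ∎

## Appendix C: Proof of Theorem 4

For identical cells, $L=D^{\mathrm T}D$. Put $\phi_r=(2r-1)\pi/(2N+1)$ for $r=1,\dots,N$. The vector with entries $\cos((n-\frac12)\phi_r)$ is an eigenvector of $L$, with eigenvalue $\lambda_r=2-2\cos\phi_r$ and squared norm $(2N+1)/4$. Therefore
$$F_N^{(1)}=\frac{4h}{2N+1}\sum_{r=1}^N\frac{\cos^2(\phi_r/2)}{h+\lambda_r}.$$

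As in [4], we test near a resonance. Suppose $\omega>0$ and $\operatorname{Re}h(j\omega)=-\lambda_r$. If $\operatorname{Im}h(j\omega)=0$, then $F_N^{(1)}$ has a pole at $j\omega$. Otherwise all terms in the sum have negative imaginary part, and $|h|\ge\lambda_r$. In either case
$$\|F_N^{(1)}\|_\infty\ge\frac{4\sin^2\phi_r}{(2N+1)\operatorname{Im}h(j\omega)}.\tag{30}$$

Suppose first that $\tilde Y(0)=0$. By (7), $\operatorname{Re}h(j\omega)=-\nu\omega^2+O(\omega^4)$ and $\operatorname{Im}h(j\omega)=O(\omega^5)$. For large $N$ there is an $\omega=O(1/N)$ with $\operatorname{Re}h(j\omega)=-\lambda_1$. Then (30) is at least $N^2/C$.

Suppose next that $h(j\omega_*)=-\lambda_*$, where $\omega_*>0$ and $\lambda_*=2-2\cos\phi_*$ with $\phi_*\in[0,\pi]$. Then $Z$ is analytic at $j\omega_*$ and has zero real part there. The first nonconstant term of its Taylor series must have non-negative real part on a half-disc, which forces $Z'(j\omega_*)>0$. Hence
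$$\partial_\omega h(j\omega_*)=-\lambda_*/\omega_*-m\omega_*Z'(j\omega_*)$$
is real and negative. So $\operatorname{Re}h(j\omega)$ is locally invertible, and $\operatorname{Im}h(j\omega)=O((\omega-\omega_*)^2)$.

Choose $r$ with $|\phi_r-\phi_*|\le2\pi/(2N+1)$. Since $\sin\phi_r\ge1/(CN)$, we have $|\lambda_r-\lambda_*|\le C\sin\phi_r/N$. For large $N$ there is therefore an $\omega$ near $\omega_*$ with
$$\operatorname{Re}h(j\omega)=-\lambda_r,\qquad\operatorname{Im}h(j\omega)\le C\sin^2\phi_r/N^2.$$
Then (30) is at least $N/C$. ∎

## Appendix D: Proof of Theorem 5

Take $m=\min_nm_n$ and $\beta=\bar m/m$. Stability follows from Theorem 1. For $\omega>0$, define $\alpha\in(0,\pi/4)$ by $\tan2\alpha=c\omega/k$, and put $t=\sin\alpha$. Then
$$\beta h(j\omega)=re^{j(\pi-2\alpha)},\qquad r=Q^2\frac{\sin^22\alpha}{\cos2\alpha}.$$
Let $u=Re_1$. Multiplying (9) by $\beta e^{-j(\pi/2-\alpha)}$ and taking real parts gives
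$$t\big(r\|u\|^2+\|Du\|^2\big)\le\beta|u_1|.$$

Let $q=(r+\sqrt{r^2+4r})/2$, so that $q=r+q/(1+q)$. For any $z,z'\in\mathbb C$ we have $|z-z'|^2+q|z'|^2\ge q|z|^2/(1+q)$. Backward induction from $u_{N+1}=0$ therefore gives
$$\sum_{n=i}^N\big(r|u_n|^2+|u_n-u_{n+1}|^2\big)\ge q|u_i|^2.$$
Hence $\max_i|u_i|\le\beta/(qt)$, and $|F_N^{(i)}(j\omega)|\le r/(qt)$.

Put $d=\min\{1/Q,\sqrt2\}$. Since $dt\le1$,
$$\frac{2qt}r=t+\sqrt{t^2+\frac{1-2t^2}{Q^2(1-t^2)}}\ \ge\ t+\sqrt{t^2+d^2(1-2t^2)}\ \ge\ t+|d-t|\ \ge\ d.$$
Thus $|F_N^{(i)}(j\omega)|\le2/d$, which is the upper bound.

For equal masses $\bar m$, we have $F_N^{(1)}(\infty)=1$. As $N\to\infty$, the small solution $\omega$ of $\operatorname{Re}h(j\omega)=-\lambda_1$ satisfies $\operatorname{Im}h(j\omega)\sim\phi_1^3/Q$, by (7). The right side of (30) then tends to $4Q/\pi$. ∎
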